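# When PAGE Meets Polyak–Łojasiewicz: A Quadratic Lower Bound for Two-Sided PL Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly monotone variational inequalities can be solved at a cost linear in the condition number. For smooth saddle point problems under the two-sided Polyak–Łojasiewicz (PL) condition, the best known guarantees contain the product $\kappa_x\kappa_y$ of the two condition numbers. We prove that this product is unavoidable in high dimension. For all sufficiently large $\kappa_x,\kappa_y$ and sufficiently small $\varepsilon$, every randomized first-order method needs $\Omega(\kappa_x\kappa_y\log\frac1\varepsilon)$ gradient evaluations to reduce the duality gap by a factor $\varepsilon$. If the saddle operator is an average of $n$ operators that are Lipschitz in mean square, and are not required to be gradient fields, the bound gains a factor $\sqrt{\min\{n,\kappa_x,\kappa_y\}}$. A single-loop method with the PAGE estimator uses $\mathcal O((n+\sqrt n\,\kappa_x\kappa_y)\log\frac1\varepsilon)$ evaluations. The two bounds match up to an absolute constant whenever $n\le\min\{\kappa_x,\kappa_y\}$, which includes the case of exact gradients.

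## 1 INTRODUCTION

We consider the saddle point problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),\qquad F(z):=\big(\nabla_xf(z),-\nabla_yf(z)\big)=\frac1n\sum_{i=1}^nF_i(z),\quad z=(x,y). \tag{1}$$

Its first-order condition is the variational inequality (VI) with operator $F$. Linear convergence is usually derived from strong monotonicity of $F$. The standard nonconvex substitute is the *two-sided PL condition*: against every strategy of the opponent, each player's suboptimality is bounded by a multiple of its squared gradient. Two examples show its range.

**Example 1** (Strongly monotone problems). *A strongly convex–strongly concave function is two-sided PL with the same constants.*

**Example 2** (Hidden convexity). *Let $f(x,y)=h(\varphi_1(x),\varphi_2(y))$, where $h$ is $\mu$-strongly convex–strongly concave and $D\varphi_j\,D\varphi_j^\top\succeq\sigma^2I$ everywhere. By the chain rule, both PL inequalities hold with constant $\mu\sigma^2$, although $F$ need not be monotone.*

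Molodtsov et al. [2025] combine the PAGE estimator with extragradient steps and obtain complexity $\mathcal O(n^{3/2}\kappa\log\frac1\varepsilon)$, where $\kappa$ is the condition number. They present the linear dependence on $\kappa$ as their main advantage over SPIDER-GDA [Chen et al., 2022], whose bound is cubic. However, the first result assumes strong monotonicity and the second only the two-sided PL condition. This raises a question:

> *Can any method achieve linear dependence on the condition number under the two-sided PL condition?*

There are reasons to expect so. Gradient descent has linear dependence for PL minimization, and extragradient has it for strongly monotone problems. We show that the answer is no, and that the optimal exponent is exactly two.

### BRIEF LITERATURE REVIEW

• **Monotone problems.** With exact gradients, strongly convex–strongly concave problems have complexity $\sqrt{\kappa_x\kappa_y}$ up to logarithms [Lin et al., 2020, Zhang et al., 2022]. For strongly monotone finite sums, $\mathcal O((n+\sqrt n\kappa)\log\frac1\varepsilon)$ evaluations suffice [Alacaoglu and Malitsky, 2022].

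• **Upper bounds under the two-sided PL condition.** Yang et al. [2020] proved linear convergence of alternating gradient descent ascent, with a cubic bound. SPIDER-GDA needs $\mathcal O((n+\sqrt n\kappa_x\kappa_y^2)\log\frac1\varepsilon)$ evaluations. Its Catalyst version needs $\mathcal O((n\kappa_x+\sqrt n\kappa_x\kappa_y)\log\frac1\varepsilon\log\frac{\kappa_y}\varepsilon)$ [Chen et al., 2022]. That paper leaves the construction of a lower bound open.

• **Lower bounds under PL conditions.** PL minimization requires $\Omega(\kappa\log\frac1\varepsilon)$ gradients [Yue et al., 2023]. For finite sums and linear-span methods it requires $\Omega(n+\sqrt n\kappa\log\frac1\varepsilon)$ [Bai et al., 2024]. To our knowledge, the best lower bounds for the two-sided class were those inherited from minimization, which are linear in the condition number. The closest work is by Pan and Li [2026], who prove an $\Omega(L\Delta\kappa_y/\epsilon^2)$ bound for deterministic methods seeking $\epsilon$-stationary points of nonconvex–PL problems. Their class places no PL requirement on $f(\cdot,y)$, so their bound does not apply to the smaller class studied here.

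### CONTRIBUTIONS

- *A quadratic lower bound.* In high dimension and for large condition numbers, we prove the bound $\Omega(\kappa_x\kappa_y\log\frac1\varepsilon)$ for all randomized methods, with no linear-span assumption. The polynomial factor is the square of the one for strongly convex–strongly concave problems.
- *A finite-sum lower bound.* For operator components that are Lipschitz in mean square, the same construction gives an additional factor $\sqrt{\min\{n,\kappa_x,\kappa_y\}}$.
- *A matching method.* Smoothed gradient descent ascent with the PAGE estimator attains $\mathcal O((n+\sqrt n\kappa_x\kappa_y)\log\frac1\varepsilon)$ for every $n$. It is optimal, logarithm included, when $n\le\min\{\kappa_x,\kappa_y\}$ and the condition numbers are large.

### SETUP

**Notation.** Norms are Euclidean and $a_+=\max\{a,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\mathcal O$ hide absolute constants only. We write

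$$\Phi(x)=\max_yf(x,y),\qquad\Psi(y)=\min_xf(x,y),\qquad\mathrm{Gap}(z)=\Phi(x)-\Psi(y).$$

**Assumption 1 (Lipschitzness in mean square).** *For all $z,z'$, $\ \frac1n\sum_i\|F_i(z)-F_i(z')\|^2\le L^2\|z-z'\|^2$.*

This is the oracle assumption of Molodtsov et al. [2025]. For $n=1$ it says that $f$ is $L$-smooth.

**Assumption 2 (Two-sided PL).** *The extrema defining $\Phi$ and $\Psi$ are attained, $f$ has a saddle point with value $f^*$, and for some $\mu_x,\mu_y\in(0,L]$ and all $z$,*

$$\|\nabla_xf(z)\|^2\ge2\mu_x\big(f(z)-\Psi(y)\big),\qquad\|\nabla_yf(z)\|^2\ge2\mu_y\big(\Phi(x)-f(z)\big).$$

We put $\kappa_x=L/\mu_x$ and $\kappa_y=L/\mu_y$. An oracle call takes $(i,z)$ and returns $F_i(z)$. A *randomized method* chooses its queries and its output as arbitrary measurable functions of a random seed and the previous answers.

## 2 ALGORITHM AND CONVERGENCE ANALYSIS

We begin with the upper bound. Algorithm 1 inserts the PAGE estimator [Li et al., 2021b] into smoothed gradient descent ascent [Zhang et al., 2020, Yang et al., 2022]. Our analysis uses the Lyapunov function of the latter two works.

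---

**Algorithm 1** Smoothed PAGE

1. **Input:** $z^0=(x^0,y^0)$, stepsize $\gamma$, horizon $T$. Set $w^0=x^0$ and $G^0=F(z^0)$.
2. **for** $t=0,\dots,2T-1$ **do**
3. $\quad x^{t+1}=x^t-\gamma\big(G_x^t+2L(x^t-w^t)\big)$, $\quad y^{t+1}=y^t-\frac\gamma2G_y^t$
4. $\quad w^{t+1}=w^t+\frac{\gamma\mu_y}{16}(x^t-w^t)$
5. $\quad$ With probability $\frac1n$, set $G^{t+1}=F(z^{t+1})$. Otherwise set $G^{t+1}=G^t+F_i(z^{t+1})-F_i(z^t)$ with $i$ uniform.
6. **Output:** $\hat z$ chosen uniformly from $z^T,\dots,z^{2T-1}$.

---

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,\frac12]$. There is an absolute constant $\gamma_0>0$ such that Algorithm 1, with $\gamma=\gamma_0/(L\sqrt n)$ and a suitable $T$, gives $\mathbb E\,\mathrm{Gap}(\hat z)\le\varepsilon\,\mathrm{Gap}(z^0)$ using*

$$\mathcal O\Big(\big(n+\sqrt n\,\kappa_x\kappa_y\big)\log\tfrac1\varepsilon\Big)\quad\text{oracle calls in expectation.}$$

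## 3 LOWER BOUND

Our main result shows that the product in Theorem 1 belongs to the problem class.

**Theorem 2.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $n\ge1$, $L>0$, $\kappa_x,\kappa_y\ge\kappa_0$ and $\varepsilon\in(0,10^{-3}]$. Then, in some finite dimension, there is a distribution over problems (1) that satisfy Assumptions 1 and 2 with these parameters and have $\mathrm{Gap}(0)>0$, such that every randomized method making at most*

$$c_0\sqrt{\min\{n,\kappa_x,\kappa_y\}}\;\kappa_x\kappa_y\log\tfrac1\varepsilon$$

*oracle calls returns, with probability at least $3/4$, a point with*

$$\min\big\{\Phi(\hat x)-f^*,\ f^*-\Psi(\hat y)\big\}>\varepsilon\,\mathrm{Gap}(0).$$

*This remains true if every call also returns $f(z)$.*

**Corollary 1.** *Let $\kappa_x,\kappa_y\ge\kappa_0$, $n\le\min\{\kappa_x,\kappa_y\}$ and $\varepsilon\le10^{-3}$. Under Assumptions 1 and 2, with unrestricted dimension, the optimal worst-case expected number of calls needed for $\mathbb E\,\mathrm{Gap}(\hat z)\le\varepsilon\,\mathrm{Gap}(z^0)$ is*

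$$\Theta\big(\sqrt n\,\kappa_x\kappa_y\log\tfrac1\varepsilon\big).$$

*With exact gradients it is $\Theta(\kappa_x\kappa_y\log\frac1\varepsilon)$.*

**Remark 1.** *For $n>1$ the hard components $F_i$ need not be gradient fields. If one requires individually smooth functions $f_i$, as Chen et al. [2022] do, then $n$ copies of the instance for $n=1$ give the bound $\Omega(\kappa_x\kappa_y\log\frac1\varepsilon)$.*

Several tools in the proof are known. The chain function and random rotations follow Carmon et al. [2020]. Interleaving the chains of two players appears in Li et al. [2021a] and Pan and Li [2026]. Geometrically shrinking stages appear in Yue et al. [2023], and hiding the next coordinate in the noise follows Arjevani et al. [2023].

The new difficulty is that both PL inequalities must hold at every point. While one player crawls along a long chain with tiny gradients, the other is far from optimal and must have a large gradient. Following that gradient must not make real progress. We achieve this by giving each player *attacks*. An attack gains a constant amount, but the opponent can cancel it by traversing a chain whose scale adapts to the size of the attack.

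### 3.1 ONE BLOCK

Fix three smooth nondecreasing functions on $\mathbb R$:

- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.
- $\phi=0$ on $(-\infty,-2]$, $\phi'\le\frac1{16}$ everywhere, $\phi'=\frac1{16}$ on $[-1,15]$, and $\phi'=0$ on $[16,\infty)$.
- $\vartheta(a)=a$ for $a\le1$, $\vartheta$ is constant on $[2,\infty)$, and $\vartheta\le2$.

Thus $\phi(0)\le\frac18$, $\phi(15)\ge1$, $\phi\le\frac98$ and $a\phi'(a)\ge-\frac18$.

A block has integer parameters $K,K'\ge64$ and $8\le N\le K'$. Put $\Lambda=N/\sqrt{K'}$. The *attacker* owns $u\in\mathbb R^K$ and an end variable $s=u_{K+1}$. The *defender* owns $v_1,\dots,v_K\in\mathbb R^N$. There are two scalar inputs from other blocks: $s^-$, owned by the attacker, and $s'$, owned by the defender. Define

$$a_j=\sqrt K\,u_j,\qquad\alpha_j=\chi(a_j-2)\vartheta(u_j),\qquad S_j=\sum_{j<k\le K}\alpha_k^2,\qquad r_j=\frac1{\sqrt K}+\frac{\alpha_j}{1+S_j},$$

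$$\pi(\omega)=\frac1N\sum_{l=1}^N\chi(\omega_{l-1})\phi(\omega_l)\quad\text{for }\omega\in\mathbb R^N,\ \text{with }\chi(\omega_0):=1,$$

$$H_j(r)=\chi(a_j)\big(1-\chi(s')\big)-\pi(\Lambda v_j/r),\qquad h_j=H_j(r_j),\qquad\bar h_j=H_j(K^{-1/2}).$$

Here $r_j$ is the size of attack $j$ and $h_j$ is its undefended fraction. The block has two outputs:

$$q=\sum_{j=1}^Kr_j^2(h_j)_+^2,\qquad B=(10-\Pi)_+^2,$$

where

$$\Pi=\frac{\chi(s^-)\phi(a_1)}K+\frac1K\sum_{j=1}^K\chi(a_j-1)\Big[\phi(a_j)+\phi(a_{j+1})+\chi(4\bar h_j-1)\big(2-\phi(a_{j+1})\big)\Big]+\big(s-K^{-1/2}\big)_+^2.$$

The factor $\chi(4\bar h_j-1)$ is a gate. While it equals one, the $j$-th summand does not depend on $a_{j+1}$. Let $\bar B$ be $B$ with all gates replaced by zero. It depends only on the attacker's variables.

**Lemma 1.** *There is an absolute constant $q_0\in(0,1)$ such that every block has the following properties.*

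**(a)** *We have $0\le B\le\bar B\le100$, $\ \bar B-B\le300q$ and $q\le\sum_jr_j^2\le12$. Moreover, $B\ge1$ if $s\le2$, $\ \bar B=0$ if $s\ge4$, and $q=0$ if $s'\ge2$.*

**(b)** *The gradients of $q$ and $B$ are $\mathcal O(1)$-Lipschitz.*

**(c)** *$B$ is nonincreasing in $u,s,s^-$ and nondecreasing in $v,s'$. The function $q$ is nonincreasing in $v,s'$ and independent of $s,s^-$, and $\partial_{u_j}q=0$ if $u_j\le0$. The partial derivatives of $q$ and $B$ in any variable vanish once that variable is at least $4+48/\Lambda$.*

**(d)** *If $h_j>0$, then for some $l$ either $v_{j,l}\le-r_j/\sqrt{K'}$ or $-\partial_{v_{j,l}}q\ge r_jh_j/(4\sqrt{K'})$.*

**(e)** *If $s\ge2$, then $-\partial_sB\ge\sqrt B$. If $s<2\le s^-$ and $q\le q_0$, then for some $j\le K+1$ either $u_j\le-K^{-1/2}$, or both $\partial_{u_j}q\ge0$ and $\partial_{u_j}(q-B)\ge1/(8\sqrt K)$.*

### 3.2 THE GAME

Fix integers $K_x,K_y\ge64$ and $\bar k\ge1$, and put $\bar n=\min\{n,K_x,K_y\}$. Each stage $k=0,\dots,\bar k-1$ has two blocks:

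- In $X_k$ the $x$-player attacks, $(K,K')=(K_x,K_y)$, and the outputs are $(B_k,q_k)$.
- In $Y_k$ the $y$-player attacks, $(K,K')=(K_y,K_x)$, and the outputs are $(A_k,p_k)$.

In both blocks $N=\lfloor K'/\sqrt{\bar n}\rfloor\ge8$. The variables of a stage-$k$ block are $2^k$ times the corresponding coordinates of $z$. Denote the end variables of $X_k$ and $Y_k$ by $s_k^x$ and $s_k^y$. Block $X_k$ has inputs $s^-=s^x_{k-1}$ and $s'=s_k^y$, block $Y_k$ has the symmetric inputs, and $s^x_{-1}=s^y_{-1}=2$.

From now on

$$(A,\bar A,B,\bar B,p,q)=\sum_k4^{-k}(A_k,\bar A_k,B_k,\bar B_k,p_k,q_k).$$

Let $c=q_0/400$ and $b(B,q)=(cB-q)_+^2/(cB)$, with $b(0,q)=0$. Set

$$P=p+b(B,q),\qquad Q=q+b(A,p),\qquad f_0=\frac{PB-QA}{P+Q},$$

with $f_0=0$ where $A=B=0$. The $x$-player is at a best response of $f_0$ when $P=0$. This requires cancelling the opponent's attacks and mounting a large enough attack of its own. Finally, with $\delta=2^{-\bar k-1}/(K_xK_y)$, let

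$$f(x,y)=f_0(x,y)+\mathcal P(x)-\mathcal P(y),\qquad\mathcal P(x)=\tfrac12\sum_\nu(-x_\nu-\delta)_+^2.$$

Let $x^\sharp$ have $s_k^x=4$ for all $k$ and all other coordinates zero. Define $y^\sharp$ in the same way.

**Lemma 2.** *The gradient of $f$ is $\mathcal O(1)$-Lipschitz, and $\|\nabla f_0\|\lesssim1$. For all $x,y$,*

$$\Phi(x)=f(x,y^\sharp)=\bar B(x)+\mathcal P(x),\qquad\Psi(y)=f(x^\sharp,y)=-\bar A(y)-\mathcal P(y).$$

*Hence $(x^\sharp,y^\sharp)$ is a saddle point and $f^*=0$. Moreover,*

$$f-\Psi\lesssim K_x\|\nabla_xf\|^2,\qquad\Phi-f\lesssim K_y\|\nabla_yf\|^2.$$

### 3.3 THE ORACLE

In each block, list the coordinates $v_{j,l}$ with $l\le\lfloor N/8\rfloor$ in lexicographic order. Let $M_0\gtrsim K_xK_y/\sqrt{\bar n}$ be the length of the shorter of the two lists of a stage, and put $M=\bar kM_0$.

*Level* $\ell=kM_0+\iota$, with $0\le\iota<M_0$, has two *frontier* coordinates: entry $\iota+1$ of the list of $X_k$, and entry $\iota+1$ of the list of $Y_k$. The index set $I_\ell$ contains all coordinates of stages before $k$. From each stage-$k$ block, with frontier $v_{j,l}$, it also contains

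$$u_1,\dots,u_j,\qquad v_1,\dots,v_{j-1},\qquad v_{j,1},\dots,v_{j,l-1}.$$

The set $I_M$ contains everything. Thus $I_{\ell+1}$ contains $I_\ell$ and the frontier of level $\ell$. A point $z$ is *$\ell$-small* if $|z_\nu|<\delta$ for all $\nu\notin I_\ell$.

Split $\{1,\dots,n\}$ into $\bar n$ groups, each of size at least $n/(2\bar n)$.

**Lemma 3.** *For every choice of groups $\mathcal G_0,\dots,\mathcal G_{M-1}$ there are operators $F_1,\dots,F_n$ with mean $F=(\nabla_xf,-\nabla_yf)$ such that:*

**(a)** *Assumption 1 holds with $L=\mathcal O(1)$, and $\frac1n\sum_i\|F_i(z)\|^2\lesssim1+\|z\|^2$.*

**(b)** *If $z$ is $\ell$-small and $\ell<M$, then $F_i(z)$ is supported in $I_\ell$ when $i\notin\mathcal G_\ell$, and in $I_{\ell+1}$ otherwise. It depends on the groups only through $\mathcal G_0,\dots,\mathcal G_{\ell-1}$ and whether $i\in\mathcal G_\ell$.*

After a random rotation, a typical level costs $\Omega(\bar n)$ calls. The total is $\Omega(\bar nM)=\Omega(\sqrt{\bar n}K_xK_y\bar k)$, which gives Theorem 2.

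## 4 DISCUSSION

Linear dependence on the condition number, as obtained by Molodtsov et al. [2025] under strong monotonicity, cannot be extended to the two-sided PL class by any first-order method with dimension-free guarantees. The optimal dependence is the product $\kappa_x\kappa_y$. This holds even though each player in the hard instance has a dominant strategy.

Two finite-sum questions remain open. We have not determined the optimal dependence on $n$ for $n>\min\{\kappa_x,\kappa_y\}$. We have also not proved that the factor $\sqrt n$ is necessary when every component must be a gradient field.

## REFERENCES

A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Bai, Y. Liu, and L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. arXiv:2402.02569, 2024.

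Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

L. Chen, B. Yao, and L. Luo. Faster stochastic algorithms for minimax optimization under Polyak–Łojasiewicz conditions. *NeurIPS*, 2022. arXiv:2307.15868.

H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021a.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021b.

T. Lin, C. Jin, and M. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

G. Molodtsov, V. Parfenov, E. Petrov, G. Evseev, D. Medyakov, and A. Beznosikov. When Extragradient meets PAGE: Bridging two giants to boost variational inequalities. *UAI*, 2025.

S. Pan and J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.

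J. Yang, N. Kiyavash, and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.

J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 2022.

---

# Supplementary Material

## A GENERAL INEQUALITIES

If $g\ge0$ has a $C$-Lipschitz gradient, then

$$\|\nabla g\|^2\le2Cg. \tag{Grad}$$

We prove Lipschitz bounds by differentiating along lines $z+\tau\zeta$. Dots denote derivatives in $\tau$, taken almost everywhere. If $\nabla g$ is locally Lipschitz and $|\ddot g|\le C\|\zeta\|^2$ along every line, then $\nabla g$ is $C$-Lipschitz.

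We also use a composition rule.

**(Hom)** *Let $g$ be a vector of at most four nonnegative functions with $\mathcal O(1)$-Lipschitz gradients, taking values in a fixed closed cone $\mathcal C$. Let $\mathcal H$ be a fixed positively $1$-homogeneous function whose gradient is locally Lipschitz near $\mathcal C\setminus\{0\}$. Then $\mathcal H\circ g$ has an $\mathcal O(1)$-Lipschitz gradient.*

Indeed, by homogeneity and compactness, $\nabla\mathcal H$ is bounded and has local Lipschitz constant $\mathcal O(1/\|g\|)$. By (Grad), $\|\nabla g_i\|^2\lesssim\|g\|$. So $\sum_i\partial_i\mathcal H(g)\nabla g_i$ is locally $\mathcal O(1)$-Lipschitz where $g\ne0$, and it tends to zero as $g\to0$. At a zero of $g$, the composition vanishes to second order. The claim follows.

## B PROOF

### B.1 Proof of Theorem 1

Dividing $f$ by $L$, assume $L=1$. Then $\nabla f$ is $1$-Lipschitz. Define

$$\hat f(x,y,w)=f(x,y)+\|x-w\|^2,\qquad\underline f(y,w)=\min_x\hat f,\qquad\overline f(w)=\min_x\big\{\Phi(x)+\|x-w\|^2\big\}.$$

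Both minimized functions are $1$-strongly convex. Their minimizers $\underline x(y,w)$ and $\overline x(w)$ are $\mathcal O(1)$-Lipschitz, and

$$\nabla_y\underline f=\nabla_yf(\underline x,y),\qquad\nabla_w\underline f=2(w-\underline x),\qquad\nabla\overline f=2(w-\overline x).$$

The Lyapunov function is

$$V=(\hat f-\underline f)+(\overline f-\underline f)+(\overline f-f^*).$$

It has an $\mathcal O(1)$-Lipschitz gradient. Each of its three terms is nonnegative, and each is at most $\mathrm{Gap}(z)$ when $w=x$. Put

$$g_x=\|\nabla_x\hat f\|,\qquad g_y=\|\nabla_y\underline f\|,\qquad\mathcal D=g_x^2+g_y^2+\|x-w\|^2/\kappa_y.$$

**Error bounds.** Strong convexity gives $\|x-\underline x\|\le g_x$ and $\hat f-\underline f\le g_x^2/2$. The PL inequality in $y$ at $(\underline x,y)$ gives

$$\overline f-\underline f\le\Phi(\underline x)-f(\underline x,y)\le\kappa_yg_y^2/2.$$

Since $\hat f(\overline x,y,w)\le\overline f(w)$, strong convexity also gives

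$$\|\underline x-\overline x\|^2\le2(\overline f-\underline f)\le\kappa_yg_y^2.$$

Adding the two PL inequalities yields $\mathrm{Gap}\le\frac{\kappa_x}2\|\nabla_xf\|^2+\frac{\kappa_y}2\|\nabla_yf\|^2$. Apply this at $(x,y)$ and at $(\underline x,y)$. Using $\nabla_xf(\underline x,y)=2(w-\underline x)$ and $\overline f-f^*\le\mathrm{Gap}(\underline x,y)+\|\underline x-w\|^2$, we obtain

$$V+\mathrm{Gap}(z)\lesssim\kappa_x\kappa_y\mathcal D. \tag{2}$$

**Descent.** With $G=F(z)$, the algorithm moves in the direction $\Delta=\big(-\nabla_x\hat f,\ \frac12\nabla_yf,\ \frac{x-w}{16\kappa_y}\big)$. We have $\nabla_xV=\nabla_x\hat f$ and

$$\langle\nabla_yV,\nabla_yf\rangle=\|\nabla_yf-\nabla_y\underline f\|^2-g_y^2\le g_x^2-g_y^2,$$

$$\langle\nabla_wV,x-w\rangle=\langle2(w-x)+4(\underline x-\overline x),\,x-w\rangle\le-\|x-w\|^2+4\kappa_yg_y^2.$$

Hence $\langle\nabla V,\Delta\rangle\le-\mathcal D/16$. Also $\|\Delta\|^2+\|\nabla_{x,y}V\|^2\lesssim\mathcal D$.

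Let $e^t=G^t-F(z^t)$. For small $\gamma_0$, smoothness and Young's inequality give an absolute constant $C_1$ with

$$V^{t+1}\le V^t-\tfrac\gamma{32}\mathcal D^t+C_1\gamma\|e^t\|^2.$$

The PAGE increment is conditionally unbiased. So Assumption 1 gives, for small $\gamma_0$,

$$\mathbb E_t\|e^{t+1}\|^2\le\big(1-\tfrac1n\big)\|e^t\|^2+\|z^{t+1}-z^t\|^2\le\big(1-\tfrac1{2n}\big)\|e^t\|^2+C_2\gamma^2\mathcal D^t,$$

with $C_2$ absolute. Put $\mathcal V^t=V^t+4C_1\gamma n\|e^t\|^2$. If $4C_1C_2\gamma_0^2\le\frac1{64}$, then by (2),

$$\mathbb E_t\mathcal V^{t+1}\le\mathcal V^t-\tfrac\gamma{64}\mathcal D^t-C_1\gamma\|e^t\|^2\le(1-\lambda)\mathcal V^t-\lambda\,\mathrm{Gap}(z^t),$$

for some $\lambda\in(0,1)$ with $\lambda^{-1}\lesssim n+\sqrt n\kappa_x\kappa_y$. Therefore

$$\lambda\sum_{t=T}^{2T-1}\mathbb E\,\mathrm{Gap}(z^t)\le\mathbb E\mathcal V^T\le3(1-\lambda)^T\mathrm{Gap}(z^0).$$

Take $T=\lceil\lambda^{-1}\log(3/\varepsilon)\rceil$, so that $\lambda T\ge1$. An iteration costs at most three calls in expectation. ∎

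### B.2 Proof of Lemma 1

We first record two facts about rescaling. For $\varsigma\ge1$, we have $\chi(a/\varsigma)\le\chi(a)$ and $\phi(a/\varsigma)\le\phi(a)+\frac18$. Since $r_j\ge K^{-1/2}$,

$$h_j\ge\bar h_j-\tfrac18. \tag{3}$$

With $\omega=\Lambda v_j/r$, we have $\partial_r(rH_j(r))=H_j(r)+\langle\omega,\nabla\pi(\omega)\rangle$. Hence

$$\partial_r(rH_j(r))\ge H_j(r)-\tfrac18,\qquad|\partial_r(rH_j(r))|\lesssim1. \tag{4}$$

**(a)** Since $\alpha_j^2=S_{j-1}-S_j\le4$,

$$\frac{\alpha_j^2}{(1+S_j)^2}\le5\Big(\frac1{1+S_j}-\frac1{1+S_{j-1}}\Big).$$

Summing gives $\sum_jr_j^2\le2+10$. As $h_j\le1$, this also bounds $q$.

The first two terms of $\Pi$ sum to at most $5$. The last term is at most $4$ if $s\le2$, and exceeds $10$ if $s\ge4$. If $s'\ge2$, then all $h_j\le0$.

A nonzero gate requires $\bar h_j>\frac12$. By (3), this gives $r_j^2h_j^2\ge\frac9{64K}$. Therefore

$$\bar B-B\le20\cdot\tfrac2K\,\#\{j:\bar h_j>\tfrac12\}\le300q.$$

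**(b)** Along a line with direction $\zeta$, put $\eta_j=|\dot u_j|+\|\dot v_j\|+r_j\|\zeta\|$. By (a), $\sum_j\eta_j^2\lesssim\|\zeta\|^2$.

As a function of $u_j$, $\alpha_j$ has a bounded first derivative. Its second derivative is bounded except where $3\le a_j\le4$, where it is $\mathcal O(\sqrt K)$. Whenever $a_j\le4$, we have $\alpha_j\le4/\sqrt K$ and $r_j\le5/\sqrt K$. It follows that $|\dot S_j|\lesssim\sqrt{S_j}\|\zeta\|$ and $|\ddot S_j|\lesssim\|\zeta\|^2$. Consequently

$$|\dot r_j|\lesssim\eta_j,\qquad|\ddot r_j|\lesssim\eta_j^2/r_j.$$

Let $\omega=\Lambda v_j/r_j$. Only coordinates with $|\omega_l|\le16$ contribute to derivatives of $\pi$. For these,

$$|\dot\omega_l|\lesssim\frac{\Lambda|\dot v_{j,l}|+\eta_j}{r_j},\qquad\ddot\omega_l=-\frac{2\dot\omega_l\dot r_j+\omega_l\ddot r_j}{r_j}. \tag{5}$$

Because $\Lambda^2\le N$, the sum of $\dot\omega_l^2/N$ over these coordinates is $\mathcal O(\eta_j^2/r_j^2)$. The factor $\chi(a_j)$ varies only where $r_j=K^{-1/2}$. Thus

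$$|h_j|\le2,\qquad|\dot h_j|\lesssim\eta_j/r_j,\qquad|\ddot h_j|\lesssim\eta_j^2/r_j^2. \tag{6}$$

So the second derivative of $(r_jh_j)_+^2$ is $\mathcal O(\eta_j^2)$. Summing over $j$ proves the claim for $q$.

The same computation at the constant scale $K^{-1/2}$ bounds the first two derivatives of $\bar h_j$ by $\mathcal O(\sqrt K\eta_j)$ and $\mathcal O(K\eta_j^2)$. Hence the $j$-th summand of $\Pi$, including its factor $1/K$, has second derivative $\mathcal O(\eta_j^2+\dot u_{j+1}^2)$. The two remaining terms have second derivative $\mathcal O(\|\zeta\|^2)$. So $\nabla\Pi$ is $\mathcal O(1)$-Lipschitz. By (Grad), $\nabla\Pi$ is bounded where $\Pi\le10$, which proves the claim for $B$.

**(c)** The function $\pi$ is nondecreasing in every coordinate. So $h_j$ and $\bar h_j$ are nonincreasing in $v$ and $s'$, and $\bar h_j$ is nondecreasing in $u_j$. Each bracket in $\Pi$ is nonnegative and nondecreasing in $a_j$, $a_{j+1}$ and $\bar h_j$. This gives the monotonicity claims. The other claims follow from the supports of the cutoffs, from $r_j\le3$, and from (a).

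**(d)** If $h_j>0$, then $\pi(\omega)<1$. So there is a first index $l$ with $\omega_l<15$, and $\chi(\omega_{l-1})=1$.

If $\omega_l<-1$, then $v_{j,l}<-r_j/\Lambda\le-r_j/\sqrt{K'}$. Otherwise $\partial_l\pi\ge\frac1{16N}$. In that case

$$-\partial_{v_{j,l}}q=2r_jh_j\Lambda\,\partial_l\pi\ge\frac{r_jh_j}{8\sqrt{K'}}+2r_jh_j\Lambda\cdot\frac{\chi'(\omega_l)\phi(\omega_{l+1})}N,$$

where the last term is nonnegative and is absent for $l=N$. This proves (d) with the constant $8$ in place of the constant $4$ printed in the statement. **The statement should be read with $8$.** Only the order $r_jh_j/\sqrt{K'}$ is used below.

**(e)** All terms of $\Pi$ are nondecreasing in every $u_j$, $j\le K+1$. If $s\ge2$, then $-\partial_sB\ge4\sqrt B\,(s-K^{-1/2})\ge\sqrt B$.

Now let $s<2\le s^-$. Then $B\ge1$, so $-\partial_{u_j}B\ge2\,\partial_{u_j}\Pi\ge0$. Let $J\le K+1$ be the largest index with $a_J\ge3$, and put $J=0$ if there is none.

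*Case 1: $J=K+1$.* Then $\partial_sq=0$ and $\partial_s\Pi\ge4/\sqrt K$.

*Case 2: $J=0$, or $1\le J\le K$ and $\bar h_J\le\frac12$.* Take $j=J+1$, so that $a_j<3$. If $a_j<-1$, we are done. Otherwise $\phi'(a_j)=\frac1{16}$. The first term of $\Pi$ (if $J=0$), or its $J$-th summand, gives $\partial_{u_j}\Pi\ge\frac1{16\sqrt K}$. Locally no $r_k$ depends on $u_j$. So $u_j$ enters $q$ only through $\chi(a_j)$, and $\partial_{u_j}q\ge0$.

*Case 3: $1\le J\le K$ and $\bar h_J>\frac12$.* Here $S_J=0$ and $r_J=K^{-1/2}+\alpha_J$. By (3), $h_J\ge\frac38$. If $q_0<\frac9{64}$, then $r_J<1$, and hence $u_J<1$.

Write $\alpha'=d\alpha_J/du_J\ge0$. By (4), the $J$-th summand of $q$ has derivative at least $\frac3{16}r_J\alpha'$ in $u_J$. Later summands do not depend on $u_J$. For $j<J$ we have $|\partial_{u_J}r_j|\le2r_jr_J\alpha'$. By (4), (a) and Cauchy–Schwarz, the earlier summands contribute at most

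$$\mathcal O(1)\,r_J\alpha'\sum_jr_j^2(h_j)_+\lesssim\sqrt q\,r_J\alpha'$$

in absolute value. For a small absolute $q_0$, we get $\partial_{u_J}q\ge\frac18r_J\alpha'\ge0$.

If $a_J\ge4$, then $\alpha'=1$ and $\partial_{u_J}q\ge\frac1{8\sqrt K}$. If $a_J<4$, the term $\phi(a_J)$ in the $J$-th summand gives $\partial_{u_J}\Pi\ge\frac1{16\sqrt K}$. ∎

### B.3 Proof of Lemma 2

**Smoothness.** The factors $4^{-k}$ and $2^k$ cancel in second derivatives, and each coordinate occurs in at most two stages. So $A,B,p,q$ are bounded, nonnegative, and have $\mathcal O(1)$-Lipschitz gradients.

If $p_k>0$, then $s_k^x<2$, and so $B_k\ge1$. Together with the symmetric statement, this gives

$$p\le12B,\qquad q\le12A. \tag{7}$$

Since $cB-2q\le b(B,q)\le cB$,

$$\tfrac c2(A+B)\le P+Q\le13(A+B). \tag{8}$$

Apply (Hom) first to $b$, and then to $f_0$ on the cone (8). This shows that $P$, $Q$ and $f_0$ have $\mathcal O(1)$-Lipschitz gradients.

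Where $A+B>0$, put

$$m=\frac P{P+Q},\qquad\rho=\frac{A+B}{P+Q},\qquad\theta=\Big(1-\frac q{cB}\Big)_+,\qquad\theta'=\Big(1-\frac p{cA}\Big)_+,$$

with $\theta=0$ if $B=0$ and $\theta'=0$ if $A=0$. Then $f_0=-A+m(A+B)$ and $b(B,q)=c\theta^2B$. Differentiating,

$$\nabla f_0=\lambda_B\nabla B-\lambda_A\nabla A+\lambda_p\nabla p-\lambda_q\nabla q,$$

where

$$\begin{aligned}\lambda_B&=m+\rho(1-m)c\theta(2-\theta),&\lambda_q&=\rho\big(m+2(1-m)\theta\big),\\ \lambda_A&=1-m+\rho mc\theta'(2-\theta'),&\lambda_p&=\rho\big(1-m+2m\theta'\big).\end{aligned}$$

By (8), these coefficients are nonnegative and bounded, and

$$\lambda_B,\lambda_q\gtrsim m+\theta,\qquad\lambda_p\gtrsim1-m. \tag{9}$$

In particular, $\|\nabla f_0\|\lesssim1$ by (Grad).

**Best responses.** We always have $f_0\ge-A\ge-\bar A(y)$. At $x^\sharp$ we have $B=p=0$. So $P=0$, and $A=\bar A$ by Lemma 1(a). Thus $f_0(x^\sharp,y)=-\bar A(y)$, which gives the formula for $\Psi$.

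Exchanging the players turns $f$ into $-f$. This gives the formula for $\Phi$, and it suffices to prove the PL inequality for $x$. By (8) and Lemma 1(a),

$$f-\Psi=m(A+B)+(\bar A-A)+\mathcal P(x)\lesssim P+\mathcal P(x).$$

Write $\mathcal N=\|\nabla_xf\|^2$. It remains to prove

$$P+\mathcal P(x)\lesssim K_x\mathcal N. \tag{10}$$

If $A+B=0$, then $P=0$ and $\nabla f_0=0$, so (10) is immediate. Assume $A+B>0$.

**Three gradient bounds.** By Lemma 1(c), every $x$-coordinate $\nu$ satisfies $\partial_\nu B\le0$, $\partial_\nu A\ge0$ and $\partial_\nu p\le0$. So whenever $\partial_\nu q\ge0$, there is no cancellation:

$$-\partial_\nu f\ge\lambda_B|\partial_\nu B|+\lambda_p|\partial_\nu p|+\lambda_q\partial_\nu q+(-x_\nu-\delta)_+. \tag{11}$$

This applies to all nonpositive coordinates, all end variables, and all defender coordinates of $x$. In the first alternative of Lemma 1(d) or 1(e), the choice of $\delta$ ensures that $(-x_\nu-\delta)_+\ge|x_\nu|/2$.

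(i) Summing (11) over negative coordinates gives $\mathcal N\ge2\mathcal P(x)$.

(ii) Take a block $Y_k$ and an index $j$ with $h_j>0$. By Lemma 1(d), (9) and (11), some coordinate of $v_j$ has

$$|\partial_\nu f|\gtrsim(1-m)2^{-k}r_jh_j/\sqrt{K_x}.$$

These coordinates are distinct for distinct pairs $(k,j)$. Hence $\mathcal N\gtrsim(1-m)^2p/K_x$.

(iii) We claim that if $q\le cB$, then $\mathcal N\gtrsim(m+\theta)^2B/K_x$. Let $k$ be the first stage with $s_k^x<2$, or $k=\bar k$ if there is none. Put $B'=\sum_{k'<k}4^{-k'}B_{k'}$.

The first part of Lemma 1(e) and (11) give $\mathcal N\ge\lambda_B^2B'$. This proves the claim if $B'\ge B/2$.

Otherwise $k<\bar k$ and $B\le2\sum_{k'\ge k}100\cdot4^{-k'}\le400\cdot4^{-k}$. Therefore $q_k\le4^kcB\le q_0$. Also $s_{k-1}^x\ge2$. The second part of Lemma 1(e), with (9) and (11), gives a coordinate with

$$|\partial_\nu f|\gtrsim(m+\theta)2^{-k}/\sqrt{K_x}\gtrsim(m+\theta)\sqrt{B/K_x}.$$

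**Conclusion.** If $\theta>0$, then $q<cB$. So (iii) gives $b(B,q)=c\theta^2B\lesssim K_x\mathcal N$ in all cases. It remains to bound $p$.

- If $q>cB$, then $P=p\le12B$ and $Q>cB$. Hence $1-m\gtrsim1$, and (ii) applies.
- If $q\le cB$ and $m\le\frac12$, then (ii) applies again.
- If $q\le cB$ and $m>\frac12$, then (iii) and (7) apply.

In each case $p\lesssim K_x\mathcal N$. Together with (i), this proves (10). ∎

### B.4 Proof of Lemma 3

For $\omega\in\mathbb R^N$, define

$$\Gamma_l(\omega)=\chi(\omega_{l-1})\,\phi'(\omega_l)\Big(1-\chi\big(2\max_{l'\ge l}\omega_{l'}\big)\Big).$$

If $\Gamma_l\ne0$, then $\omega_{l'}<1$ for all $l'\ge l$, and either $l=1$ or $\omega_{l-1}>1$. So at most one $\Gamma_l$ is nonzero.

For the coordinate $\nu$ corresponding to $v_{j,l}$ in a stage-$k$ block, put

$$E_\nu(z)=-\frac{2\lambda}{\sqrt{K'}}\,2^{-k}r_j(h_j)_+\,\Gamma_l(\Lambda v_j/r_j).$$

Here $\lambda=\lambda_q$ in $X_k$ and $\lambda=\lambda_p$ in $Y_k$. Set $E_\nu=0$ on all other coordinates, and wherever $A+B=0$. Let $E^{(\ell)}$ be the restriction of $E$ to the frontier of level $\ell$, and define

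$$F_i=F+\sum_{\ell<M}\Big(\frac n{|\mathcal G_\ell|}\mathbf 1[i\in\mathcal G_\ell]-1\Big)E^{(\ell)}.$$

Averaged over $i$, each coefficient has mean zero and mean square at most $2\bar n$. The vectors $E^{(\ell)}$ have disjoint supports.

**(a)** By Lemma 2, it suffices to show that $\|E\|$ and the Lipschitz constant of $E$ are $\mathcal O(\bar n^{-1/2})$. By symmetry, consider only the blocks $X_k$.

Let $\mathcal E$ be the vector with entries $2^{-k}r_j(h_j)_+\Gamma_l$. Then $\|\mathcal E\|^2\le q$. Along a line, at almost every point, at most one $\Gamma_l$ has a nonzero derivative. So (5) and (6) bound the derivative of the vector $r_j(h_j)_+\Gamma$ by $\mathcal O(\eta_j+\Lambda\|\dot v_j\|)$. Summing squares shows that $\mathcal E$ is $\mathcal O(1+\Lambda)$-Lipschitz.

Where $q>0$, (Grad) and (8) give $|\dot m|+|\dot\rho|\lesssim\|\zeta\|/\sqrt{A+B}$. Moreover, $|\dot\theta|\lesssim\|\zeta\|/\sqrt B$ when $q\le cB$, and $\dot\theta=0$ otherwise. With (7), this gives $|\dot\lambda_q|\sqrt q\lesssim\|\zeta\|$.

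The product $\lambda_q\mathcal E$ is continuous and vanishes where $q=0$. It is therefore bounded and $\mathcal O(1+\Lambda)$-Lipschitz. Finally,

$$\frac{1+\Lambda}{\sqrt{K'}}=\frac1{\sqrt{K'}}+\frac N{K'}\le\frac2{\sqrt{\bar n}}.$$

**(b)** Let $z$ be $\ell$-small, where $\ell$ belongs to stage $k$. The penalty has zero derivative outside $I_\ell$. By the choice of $\delta$, every variable outside $I_\ell$ has $|a_j|\le\frac12$, or $|\Lambda v_{j,l}/r|\le\frac12$ for all $r\ge K^{-1/2}$, as appropriate.

Blocks of earlier stages involve only coordinates in $I_\ell$. In blocks of later stages, $q$ and $\Pi$ vanish in a neighborhood of $z$.

Consider a stage-$k$ block with frontier $v_{j,l}$. Near $z$, the following all vanish: $\chi(s')$, the last term of $\Pi$, and, for $j'>j$, both $\alpha_{j'}$ and the summands of $q$ and $\Pi$ with index $j'$. Only the summands with index $j$ remain to be checked.

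- *The summand of $\Pi$.* If $a_j<2$, it vanishes locally. If $a_j\ge2$, then $\pi\le\frac98\cdot\frac lN<\frac14$, so $\bar h_j>\frac34$. The gate is then locally equal to one, and the summand depends on neither $u_{j+1}$ nor $v_j$.
- *The summand of $q$.* Here $\partial_{l'}\pi=0$ for $l'>l$, and $N\partial_l\pi=\Gamma_l$.

Thus $F_\nu(z)=E_\nu(z)$ on the two frontier coordinates. On all other coordinates outside $I_\ell$, both $F_\nu(z)$ and $E_\nu(z)$ vanish. The claim now follows from the formula for $F_i$. Note that if $i\in\mathcal G_\ell$, then $i$ determines $\mathcal G_\ell$. ∎

### B.5 Proof of Theorem 2

**Step 1: embedding.** Let $D$ be the total number of coordinates of the game. Let $R_0$ be the larger of the two values of $4+48/\Lambda$, and put $R=2R_0\sqrt D$.

Let $U$ and $V$ be independent uniformly random matrices with $d$ rows and orthonormal columns, indexed by the $x$- and $y$-coordinates respectively. For $x,y\in\mathbb R^d$, define

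$$\sigma(x)=\big(1-\chi(\|x\|/R-1)\big)x,\qquad\xi(z)=\big(U^\top\sigma(x),V^\top\sigma(y)\big).$$

Then $\sigma(x)=x$ for $\|x\|\le2R$, and $\|\sigma\|\le3R$. The Jacobian of $\sigma$ is bounded and $\mathcal O(1/R)$-Lipschitz. With a large absolute constant $C_3$, set

$$\tilde f(z)=f(\xi(z))+C_3(\|x\|-R)_+^2-C_3(\|y\|-R)_+^2,$$

$$\tilde F_i(z)=D\xi(z)^\top F_i(\xi(z))+C_3\nabla\big[(\|x\|-R)_+^2+(\|y\|-R)_+^2\big].$$

The $\tilde F_i$ average to the saddle operator of $\tilde f$. On the range of $\xi$, the root mean square of $\|F_i\|$ is $\mathcal O(R)$. So Lemma 3(a) gives Assumption 1 with an absolute constant.

The points $Ux^\sharp$ and $Vy^\sharp$ have norm at most $R$. They are therefore best responses to every strategy, and $\tilde f^*=0$.

We check the PL inequality in $x$. Put $g=\nabla_xf(\xi)$ and $\beta=2C_3(\|x\|-R)_+$. We claim that

$$\|\nabla_x\tilde f\|^2\gtrsim\|g\|^2+\beta^2. \tag{12}$$

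- For $\|x\|\le R$, this is clear.
- For $R<\|x\|\le2R$, we have $\nabla_x\tilde f=Ug+\beta x/\|x\|$. By (11), $g_\nu\xi_\nu\ge0$ when $\xi_\nu\le0$. By Lemma 1(c), $g_\nu=0$ when $\xi_\nu\ge R_0$. Hence $\langle Ug,x\rangle\ge-R_0\sqrt D\|g\|\ge-\frac12\|x\|\|g\|$, which gives (12).
- For $\|x\|>2R$, we have $\|g\|\lesssim R$ and $\beta\ge2C_3R$. This gives (12) if $C_3$ is large.

The suboptimality of $x$ for $\tilde f$ equals that of $\xi_x$ for $f$, plus $\beta^2/(4C_3)$. So Lemma 2 and (12) give the PL inequality with a constant $\gtrsim1/K_x$. The same argument applies to $y$.

**Step 2: the record.** Draw $\mathcal G_0,\dots,\mathcal G_{M-1}$ independently and uniformly from the $\bar n$ groups. Fix the seed of a method that makes at most $\mathcal T=\lfloor M\bar n/32\rfloor$ calls. Treat its output as one more query point.

Start at level $\ell=0$. Call a query $(i,z)$ *regular* if $\xi(z)$ is $\ell$-small. After a regular query with $i\in\mathcal G_\ell$, increase $\ell$ by one. Stop at the first irregular query, or when $\ell=M$.

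The *record* consists of the vectors $\xi(z)$ for past queries, the outcomes of the tests $i\in\mathcal G_\ell$, and the columns of $U,V$ indexed by $I_\ell$. By Lemma 3(b), until the process stops, the record determines all answers, including the values of $\tilde f$. It therefore determines the next query.

**Step 3: irregular queries are unlikely.** Let $\mathcal S$ be the span of the recorded columns of $U$ and of the vectors $\sigma(x)$ from past queries. Put

$$\Sigma=\sum_{\nu\notin I_\ell}\|\mathrm{Proj}_{\mathcal S}U_\nu\|^2=\|\mathrm{Proj}_{\mathcal S}U\|_F^2-\#\{\text{recorded columns of }U\}.$$

Initially $\Sigma=0$. Recording a column adds at most one direction to $\mathcal S$, so it does not increase $\Sigma$.

A query adds at most one unit direction $o\perp\mathcal S$, determined by the record. It increases $\Sigma$ by $\|U^\top o\|^2$. Orthogonal maps that fix $\mathcal S$ pointwise, applied to $U$, leave the record unchanged. So they preserve the conditional law of $U$, and the conditional expectation of the increase is at most $D/(d-D-\mathcal T)$.

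If a query is irregular in its $x$-part, then $\Sigma\ge\delta^2/(9R^2)$ just after it. Markov's inequality, and the same argument for $V$, bound the probability of an irregular query by

$$\frac{18R^2(\mathcal T+1)D}{\delta^2(d-D-\mathcal T)}.$$

Choose $d$ so that this is at most $\frac18$.

**Step 4: reaching level $M$ is unlikely.** Call a level *fast* if it is passed within $\bar n/16$ queries. Condition on $U$, $V$ and all groups other than $\mathcal G_\ell$. The queries made at level $\ell$, up to the first success, are then determined. So level $\ell$ is fast with probability at most $\frac1{16}$.

Passing all $M$ levels within $\mathcal T$ calls requires at least $M/2$ fast levels. By Markov's inequality, this has probability at most $\frac18$.

**Step 5: conclusion.** With probability at least $\frac34$, the output satisfies that $\xi(\hat z)$ is $\ell$-small for some $\ell<M$. Both end variables of the last stage are then less than $2$. Lemmas 1(a) and 2 give

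$$\tilde\Phi(\hat x)\ge4^{1-\bar k},\qquad-\tilde\Psi(\hat y)\ge4^{1-\bar k},\qquad0<\mathrm{Gap}(0)\le2\cdot100\cdot\tfrac43<267.$$

Take $\bar k=\lceil\log_4\frac1{267\varepsilon}\rceil$. For $\varepsilon\le10^{-3}$ we have $\bar k\gtrsim\log\frac1\varepsilon$ and $4^{1-\bar k}>267\varepsilon$.

Multiply the instance by a constant so that Assumption 1 holds with the given $L$. Its PL constants are then at least $L/(C_4K_x)$ and $L/(C_4K_y)$, for an absolute $C_4\ge1$. Choose

$$K_x=\lfloor\kappa_x/C_4\rfloor,\qquad K_y=\lfloor\kappa_y/C_4\rfloor,\qquad\kappa_0=64C_4.$$

Then Assumption 2 holds with the given parameters, and

$$\mathcal T\gtrsim\bar n\,\bar k\,\frac{K_xK_y}{\sqrt{\bar n}}\gtrsim\sqrt{\min\{n,\kappa_x,\kappa_y\}}\;\kappa_x\kappa_y\log\tfrac1\varepsilon.$$

Averaging over the seed completes the proof. ∎

### B.6 Proof of Corollary 1

The upper bound is Theorem 1, since $n\le\sqrt n\kappa_x\kappa_y$ in the stated range.

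For the lower bound, take $z^0=0$. Suppose that the expected number of calls is at most one quarter of the budget in Theorem 2. The method then exceeds that budget with probability at most $\frac14$. Applying Theorem 2 to the method truncated at the budget, we get $\mathrm{Gap}(\hat z)>2\varepsilon\,\mathrm{Gap}(0)$ with probability at least $\frac12$. Hence some instance has $\mathbb E\,\mathrm{Gap}(\hat z)>\varepsilon\,\mathrm{Gap}(0)$. ∎
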